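# Online Conformal Selection in a Closed Loop: The Value of a Waitlist and the Price of Irrevocability

Claude

*Autonomous unpublished manuscript*

## Abstract

Online conformal selection screens a stream of candidates against one fixed calibration set. Selections are acted upon, so they shape what is asked next: the model is refitted, the target is revised, and the source of candidates changes. We determine how many calibration points this closed loop requires. The goal is to control the false discovery rate at each of $T$ timesteps while missing at most $\varepsilon t$ of an oracle's selections by time $t$. Under the *accept-to-reject changes* (ARC) rule, selections are final and unselected candidates stay on a waitlist. For ARC procedures the answer is $\Theta(\varepsilon^{-3}\log T)$, attained by a new procedure, *Multiscale Waitlist Review*. Both halves of the ARC rule affect this rate. If selections can be withdrawn, the answer falls to $\varepsilon^{-2}\log T$, up to a factor $\log(1/\varepsilon)$. If there is no waitlist, $\Omega(\sqrt T)$ points are needed even to beat a coin toss. Thus $n$ calibration points last for $e^{\Theta(n)}$ timesteps with a waitlist and for $O(n^2)$ timesteps without one.

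## 1 Introduction

Screening problems ask which members of a large pool deserve a costly follow-up. *Conformal selection* (Jin and Candès 2023a) compares the candidates with a labeled calibration set. It returns a shortlist whose false discovery rate (FDR) is controlled for any distribution and any predictor. Liu, Xi, Vong and Wei (2025) carried this idea to streams. Their method, OCS-ARC, follows the ARC rule of Fischer, Xu and Ramdas (2024). One calibration set serves the whole stream, and the procedure never receives a test label.

A selection is final because someone acts on it, and that action changes the next question.

- In drug discovery, assays on the selected compounds lead chemists to refit their model, revise the desired property profile, and draw from another part of the library.
- In recruitment, each hire changes the skills that the team still needs and the places where it advertises.

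The guarantee for OCS-ARC takes the model, the thresholds and the candidate distribution as given in advance. Once they respond to earlier selections, they depend on the calibration set, and exchangeability is lost. How long can one calibration set then last? And how does the answer depend on which decisions may be changed?

In this work, we answer both questions. The table shows how many calibration points are needed to control the FDR at every timestep and track an oracle to accuracy $\varepsilon$. The factor $\kappa\ge1$ bounds the covariate shift, and equals one when there is none.

| Permitted changes | Necessary | Sufficient |
|---|---|---|
| Any | $\kappa\varepsilon^{-2}\log T$ | $\kappa\varepsilon^{-2}\log(1/\varepsilon)\log T$ |
| ARC | $\kappa\varepsilon^{-3}\log T$ | $\kappa\varepsilon^{-3}\log T$ |
| ARC, within $d\ge\sqrt T$ steps of arrival | $\kappa(\varepsilon^{-3}\log T+T/d)$ | $\kappa\varepsilon^{-3}(\log T+T/d)$ |
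| None, or ARC within $d\le\sqrt T$ steps | $\kappa\sqrt T$ | |

A waitlist therefore gives an exponential saving in $T$. Irrevocability changes the best accuracy from about $(\kappa\log T/n)^{1/2}$ to $(\kappa\log T/n)^{1/3}$. To our knowledge, these are the first minimax separations among immediate, ARC and reversible selection. All bounds are finite-sample, and the lower bounds need no computational assumption.

## 2 Preliminary

**Problem setup.** Fix a level $q\in(0,1)$, a horizon $T$ and a number $\kappa\ge1$. The calibration points $(X_i,Y_i)$, $i\in[n]$, are i.i.d. from an unknown law $P$ on a product $\mathcal X\times\mathcal Y$ of Euclidean spaces.

A *task* $\theta=(s,A,w)$ consists of a score $s:\mathcal X\to\mathbb R$, a target $A\subseteq\mathcal X\times\mathcal Y$, and a weight $w:\mathcal X\to[0,1]$ with $\mathbb E_Pw(X)\ge1/\kappa$. All three are measurable and otherwise arbitrary. Let $P_w(dx,dy)\propto w(x)P(dx,dy)$. Timestep $t\le T$ proceeds as follows.

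1. An *analyst* issues a task $\theta_t=(s_t,A_t,w_t)$. It may depend on $P$, private randomness, all earlier selection sets, and the features and responses of all earlier candidates.
2. A candidate $(X_{n+t},Y_{n+t})$ is drawn. Its law, given the calibration set and everything so far, is $P_{w_t}$.
3. The *procedure*, which may be randomized, sees $\theta_t$ and $X_{n+t}$ and publishes $\mathcal R_t\subseteq[t]$.

The analyst learns about the calibration set only through the published sets. A fixed score, $w_t\equiv1$ and predetermined targets $\{y>c_t\}$ give the i.i.d. setting of Liu et al. General targets cover multivariate selection (Bai et al. 2025).

Let $\mathcal H_t^1=\{j\le t:(X_{n+j},Y_{n+j})\in A_j\}$, and let $\mathcal H_t^0=[t]\setminus\mathcal H_t^1$ be the set of nulls. With $0/0=0$, put
$$
\mathrm{FDP}_t=\frac{|\mathcal R_t\cap\mathcal H_t^0|}{|\mathcal R_t|},\qquad
\mathrm{TPP}_t=\frac{|\mathcal R_t\cap\mathcal H_t^1|}{|\mathcal H_t^1|}.
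$$
Their expectations are $\mathrm{FDR}_t$ and $\mathrm{Power}_t$.

**Conformal selection and its oracle.** An *upper set* is $\emptyset$, $\mathbb R$, $[x,\infty)$ or $(x,\infty)$. Its *excess* for task $j$ is
$$
e_j(U)=\mathbb E_{P_{w_j}}\Big[\mathbf 1\{s_j(X)\in U\}\big(\mathbf 1\{(X,Y)\notin A_j\}-q\big)\Big].
$$
The inequality $e_j(U)\le0$ says that at most a fraction $q$ of the candidates with scores in $U$ are null. Offline conformal selection with the clipped score uses the largest upper set that satisfies an empirical version of this inequality. Our benchmark knows $P$ and keeps a margin $\varepsilon$:
$$
\mathcal O_t=\{j\le t:\ s_j(X_{n+j})\in U\text{ for some upper set }U\text{ with }e_j(U)\le-\varepsilon\}.
$$

**Definition 1.** A procedure is *valid* if $\mathrm{FDR}_t\le q$ for all $t\le T$. It is *$\varepsilon$-efficient* if $\mathbb E|\mathcal O_t\setminus\mathcal R_t|\le\varepsilon t$ for all $\varepsilon^{-5}\le t\le T$. Both properties must hold for every $P$ and every analyst.

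In particular, an $\varepsilon$-efficient procedure makes in expectation at most $\varepsilon t$ fewer true discoveries than the oracle.

Unless stated otherwise, $c,C,\varepsilon_0$ are positive constants depending only on $q$, with $\varepsilon_0\le q/2$. Throughout we assume
$$
0<\varepsilon\le\varepsilon_0,\qquad T\ge\varepsilon^{-12}.
$$
The exponents 5 and 12 are not optimized.

**Accept-to-reject changes procedure.** We distinguish procedures by the decisions they may revise. Deadlines were introduced by Fisher (2022).

**Definition 2.** A procedure is *ARC* if $\mathcal R_1\subseteq\cdots\subseteq\mathcal R_T$. An ARC procedure has *deadline* $d\in\{0,1,\dots,\infty\}$ if candidate $j$ is never first selected after time $j+d$. It is *immediate* if $d=0$. A procedure with no restriction is *reversible*.

Repeated offline conformal selection is reversible, OCS-ARC is ARC, and the Bonferroni baseline of Liu et al. is immediate. Keeping power over a long stream needs a new method even when the analyst does not adapt.

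**Example 3.** Run OCS-ARC on an infinite stream with any summable weights $\gamma_j$. Its $p$-values satisfy $p_j\ge U_j/(n+1)$ for independent uniform variables $U_j$. So a selection set of size $k$ requires at least $k$ of the events $\{U_j\le(n+1)kq\gamma_j\}$ to occur. By dominated convergence, the expected number that occur is $\mu_k=o(k)$. The Chernoff bounds $(e\mu_k/k)^k$ are therefore summable. Hence OCS-ARC almost surely makes only finitely many selections.

## 3 Method

We now describe *Multiscale Waitlist Review* (MWR). Fix a deadline $d\ge\sqrt T$, where $d=\infty$ is allowed. Set $\delta=\varepsilon/16$ and $L=\lceil\log_2(1/\delta)\rceil$. The method has three steps.

1. **Scheduling.** Divide time into *epochs*. The first has length $2^L$. Each later epoch is as long as all earlier ones together, capped at the largest power of two not exceeding $d$. For each $\ell\in[L]$, cut every epoch into $2^{L-\ell}$ equal *blocks of level $\ell$*. Let $r$ be the number of blocks that end by time $T$.
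2. **Proposal.** Each of these blocks has its own *fold* of calibration points, of size $n_\ell=\lceil2\kappa\ell/\delta^2\rceil$ at level $\ell$. When the block ends, its fold proposes a threshold for every task in the block.
3. **Audit.** A separate *audit set* of $n_0=\lceil2\kappa\delta^{-2}\log(2^{r+3}T/\delta)\rceil$ calibration points approves or refuses the proposal as a whole.

To estimate $e_j$ from a set of points, keep point $i$ with probability $w_j(X_i)$, using an independent uniform variable for each pair $(i,j)$. Then average the integrand of $e_j$ over the kept points, or return zero if none is kept. Write $\hat e_j^J$ for the estimate from the fold of block $J$, and $\tilde e_j$ for the estimate from the audit set.

> **Algorithm 1: Multiscale Waitlist Review**
>
> Start with $\mathcal R_0=\emptyset$. At time $t$, set $\mathcal R_t=\mathcal R_{t-1}$. Then review each block $J$ that ends at $t$, where $\ell$ denotes its level.
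>
> 1. For $j\in J$, let $U_j^J$ be the largest upper set with $\hat e_j^J(U)\le-8\delta$, or $\emptyset$ if there is none.
> 2. Compute
> $$\alpha_J=\#\{j\in J:U_j^J\ne\emptyset\},\qquad H_J=\sum_{j\in J:\,U_j^J\ne\emptyset}\big(\tilde e_j(U_j^J)+5\delta\big)_+.$$
> 3. Approve $J$ if
> $$H_J+\delta^{-1}\log(t/\delta)\le2^{-\ell}\delta\,\alpha_J.\tag{1}$$
> 4. If $J$ is approved, add to $\mathcal R_t$ every $j\in J$ with $s_j(X_{n+j})\in U_j^J$.

The largest set in step 1 exists because $\hat e_j^J(U)$ depends only on which of finitely many scores lie in $U$.

**Theoretical guarantee.** Our first theorem controls the false discovery proportion at all times simultaneously. It therefore also controls the FDR at every stopping time.

**Theorem 4.** *MWR is an ARC procedure with deadline $d$. It uses at most $C\kappa\varepsilon^{-3}(\log T+T/d)$ calibration points and is $\varepsilon$-efficient. For every $P$ and every analyst,*
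$$
\mathbb P\Big(\max_{t\le T}\mathrm{FDP}_t>q-\varepsilon/8\Big)\le\varepsilon/16,
\qquad\text{and hence}\qquad
\mathbb E\max_{t\le T}\mathrm{FDP}_t\le q.
$$

The proof is in Appendix A.2.

**Remark 5.** Folds large enough to be accurate for every task in a block would cost $\kappa\varepsilon^{-3}\log^2T$ points in total. MWR saves a logarithm by letting its frequent reviews be wrong on a constant fraction of the tasks. The audit limits the damage and reveals only one bit per review. Candidates who were wrongly passed over stay on the waitlist until a rarer and more accurate review.

**Optimality.** No ARC procedure improves on this rate.

**Theorem 6.** *Every valid, $\varepsilon$-efficient ARC procedure needs $n\ge c\kappa\varepsilon^{-3}\log T$. Every valid, $\varepsilon$-efficient reversible procedure needs $n\ge c\kappa\varepsilon^{-2}\log T$.*

The proof is in Appendix B.2. The next theorem shows how completely a procedure fails when its calibration set runs out, and how much sooner that happens without a waitlist. We read $T/0$ as $\infty$.

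**Theorem 7.** *For every $\eta\in(0,1)$ there are $c_\eta,T_\eta>0$, depending only on $q$ and $\eta$, with the following property. Let $T\ge T_\eta$, and consider either*

*(a) any procedure with $n\le c_\eta\kappa\log T$, or*

*(b) an ARC procedure with deadline $d$ and $n\le c_\eta\kappa\min\{\sqrt T,T/d\}$.*

*Then for some $P$, some analyst and some $t\in[\sqrt T,T]$, the oracle has power at least $1-\eta$, while*
$$
\mathrm{Power}_t\le\mathrm{FDR}_t+\eta.
$$
*Moreover, every valid, $\varepsilon$-efficient ARC procedure with deadline $d$ needs $n\ge c\kappa\min\{\sqrt T,T/d\}$.*

The proof is in Appendix B.3. A rule that ignores the data and selects everyone with probability $q$ is valid and has power $q$ whenever a non-null is present. So within order $n^2$ timesteps, a valid immediate procedure can be forced down to nearly the power of this rule. For fixed $\varepsilon$ and $\kappa$, MWR tracks the oracle for $e^{\Omega(n)}$ timesteps.

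**Remark 8.** The analysts in Theorems 6 and 7 change only the target and never see a test response. They do use a rich response, which encodes more than $T$ bits. These are worst-case bounds, and a simple family of tasks can be much cheaper.

**Extension to reversible selection.** The gap between the two bounds in Theorem 6 is real.

**Theorem 9.** *There is a valid, $\varepsilon$-efficient reversible procedure with $n\le C\kappa\varepsilon^{-2}\log(1/\varepsilon)\log T$.*

The proof is in Appendix A.3. A reversible procedure can admit recent candidates on rough evidence, because they are few and can be removed later. Under the ARC rule such errors accumulate. An ARC procedure therefore needs about $1/\varepsilon$ precise reviews each time the stream doubles in length, and each one exposes about $\kappa/\varepsilon^2$ calibration points to the analyst.

## 4 Related work

Conformal selection was introduced by Jin and Candès (2023a) and extended to covariate shift by Jin and Candès (2023b). After Liu et al. (2025), Sun et al. (2026) treated ARC selection for hierarchical streams, with a prespecified score and threshold function. Lu et al. (2025) study online selection in which the procedure receives labels. Fannjiang et al. (2022) and Prinster et al. (2024) obtain prediction sets, rather than FDR control, when the covariate distribution responds to the data.

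Fischer, Xu and Ramdas (2024) show that particular ARC procedures improve on particular immediate ones, and Xu, Fischer and Ramdas (2026) improve these procedures further. Our results compare the best procedures in each class.

Our tools come from adaptive data analysis. Checking small fresh folds against a reusable holdout is due to Dwork et al. (2015a). The union bound over short transcripts appears in Dwork et al. (2015b) and Blum and Hardt (2015). Dyadic blocks are standard in continual release (Dwork et al. 2010). Bassily et al. (2016) answer $T$ adaptive statistical queries with about $\sqrt T$ samples at fixed accuracy.

The lower bounds follow Hardt and Ullman (2014) and Steinke and Ullman (2015). They mask queries with secret keys and identify sample points by correlation scores in the style of Tardos (2008). The first attack uses $O(n)$ rounds against accurate answers. The second uses $O(n^2)$ queries, answered one at a time, and tolerates errors. The scales in Theorem 7 have their origin there. Our identity (7) is the exponential-family fingerprinting lemma (Kamath, Mouzakis and Singhal 2022; Peter, Tsfadia and Ullman 2024). Lyu and Talwar (2024) obtain a bound of order $\sqrt r/\varepsilon^2$, up to a logarithm, for $r$ rounds of queries.

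These results concern mechanisms that must answer the queries put to them. A selection procedure reports no estimates, chooses when to act, and is constrained only through cumulative averages. Appendix B supplies the argument for that setting, including the step at which irrevocability forces additional rounds.

## 5 Conclusion

We determined the calibration size needed for closed-loop ARC selection up to a constant factor. Removing the waitlist raises it exponentially in $\log T$, and allowing withdrawals lowers it by a factor of about $1/\varepsilon$. Some gaps remain outside this main result: a factor $\log(1/\varepsilon)$ for reversible procedures, the dependence on $\varepsilon$ under a deadline, and an upper bound for deadlines below $\sqrt T$. The results are theoretical, and the constants of MWR have not been tuned for practice.

## Appendix A: Upper bounds

For an upper set $U$, write
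$$
\xi_j(U)=\mathbf 1\{s_j(X_{n+j})\in U\}\big(\mathbf 1\{j\text{ is null}\}-q\big).
$$
Let $\mathcal G_j$ be generated by the calibration set, all of the procedure's randomness, the tasks up to $\theta_j$, and the candidates before $j$. If $U$ is $\mathcal G_j$-measurable, then $\xi_j(U)$ has conditional mean $e_j(U)$. It lies in $[-q,1-q]$ and vanishes when $U=\emptyset$. Hoeffding's lemma gives
$$
\mathbb E\big[e^{\lambda(\xi_j(U)-e_j(U))}\mid\mathcal G_j\big]\le e^{\lambda^2\mathbf 1\{U\ne\emptyset\}/8}.\tag{2}
$$

### A.1 Estimating the excess

**Lemma 10.** *Fix a task, and let $\hat e$ be computed from $k$ i.i.d. points from $P$. For every $x>0$,*
$$
\mathbb P\Big(\sup_U|\hat e(U)-e(U)|>x\Big)\le4e^{-kx^2/(2\kappa)}.
$$

*Proof.* The error never exceeds one, so assume $x\le1$. Given the number $M$ of kept points, these points are i.i.d. from $P_w$. Write
$$
e(U)=(1-q)P_w(s\in U,\ \text{null})-qP_w(s\in U,\ \text{non-null}).
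$$
Each probability is a tail probability of a variable equal to $s(X)$ on one class and to $-\infty$ on the other. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) states that the empirical distribution function of $M$ i.i.d. points has uniform error above $x$ with probability at most $2e^{-2Mx^2}$. So the probability in the lemma is at most $4\mathbb Ee^{-2Mx^2}$.

The count $M$ is binomial with success probability at least $1/\kappa$. Hence $\mathbb Ee^{-2Mx^2}\le\exp\{-k(1-e^{-2x^2})/\kappa\}$. Finally, $1-e^{-2x^2}\ge x^2/2$ on $[0,1]$. ∎

### A.2 Proof of Theorem 4

**Sample size.** MWR only adds candidates, and it adds each one by the end of that candidate's epoch. So it is ARC with deadline $d$.

The number of epochs meeting $[t]$ is $E_t\le\log_2t+2t/d+2$. Also $1/\delta\le2^L<2/\delta$, so $r\le2E_T/\delta$. The folds contain at most $E_T\sum_\ell2^{L-\ell}n_\ell\le12\kappa E_T/\delta^3$ points. Adding $n_0$ gives the stated bound.

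**The audit set stays accurate.** Let $\mathcal E$ be the event that $|\tilde e_j(U)-e_j(U)|\le\delta$ for all $j\le T$ and all $U$.

Draw all randomness in advance, generating each candidate by rejection sampling from its own i.i.d. sequence. For $\omega\in\{0,1\}^r$, consider the run in which the $r$ approval decisions are forced to equal $\omega$. The tasks of that run are independent of the audit set and its uniform variables, so Lemma 10 applies to each of them. The actual run coincides with one of the forced runs. Therefore
$$
\mathbb P(\mathcal E^c)\le2^rT\cdot4e^{-n_0\delta^2/(2\kappa)}\le\delta/2.
$$

**Validity.** Fix a nonempty set $\mathcal S$ of blocks, and let $t_J$ be the last time in block $J$. Put
$$
U_j^{\mathcal S}=\bigcup_{J\in\mathcal S:\,j\in J}U_j^J,\qquad\alpha_{\mathcal S}=\#\{j:U_j^{\mathcal S}\ne\emptyset\}.
$$
Although it is computed later, $U_j^J$ depends only on $\theta_j$, the fold and its uniform variables. Thus $U_j^{\mathcal S}$ is $\mathcal G_j$-measurable. Iterating (2) with $\lambda=8\delta$ shows that
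$$
\exp\Big\{8\delta\sum_j\big[\xi_j(U_j^{\mathcal S})-e_j(U_j^{\mathcal S})\big]-8\delta^2\alpha_{\mathcal S}\Big\}
$$
has mean at most one. By Markov's inequality,
$$
\sum_j\xi_j(U_j^{\mathcal S})\le\sum_je_j(U_j^{\mathcal S})+\delta\alpha_{\mathcal S}+\delta^{-1}\sum_{J\in\mathcal S}\log(t_J/\delta)\tag{3}
$$
fails with probability at most $\prod_{J\in\mathcal S}(\delta/t_J)^8$. At most $L\le1/\delta$ blocks end at any one time. Summed over $\mathcal S$, these probabilities are therefore at most $\exp(\delta^7\sum_{t\ge1}t^{-8})-1\le\delta/2$.

Suppose now that $\mathcal E$ holds and that (3) holds for every $\mathcal S$. This has probability at least $1-\delta$. Take any $t$ with $\mathcal R_t\ne\emptyset$, and let $\mathcal S$ be the set of blocks approved by time $t$. The left side of (3) is then $|\mathcal R_t\cap\mathcal H_t^0|-q|\mathcal R_t|$.

Upper sets are totally ordered, so each nonempty $U_j^{\mathcal S}$ equals $U_j^J$ for some $J\in\mathcal S$. On $\mathcal E$ we have $e_j(U_j^J)\le-4\delta+(\tilde e_j(U_j^J)+5\delta)_+$. Hence
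$$
\sum_je_j(U_j^{\mathcal S})\le-4\delta\alpha_{\mathcal S}+\sum_{J\in\mathcal S}H_J.
$$
Blocks of the same level are disjoint, so (1) gives
$$
\sum_{J\in\mathcal S}\big[H_J+\delta^{-1}\log(t_J/\delta)\big]\le\sum_{\ell\ge1}2^{-\ell}\delta\alpha_{\mathcal S}=\delta\alpha_{\mathcal S}.
$$
Substituting both bounds into (3) yields
$$
|\mathcal R_t\cap\mathcal H_t^0|-q|\mathcal R_t|\le-2\delta\alpha_{\mathcal S}\le-2\delta|\mathcal R_t|.
$$
Thus $\mathrm{FDP}_t\le q-2\delta$ for all $t$ with probability at least $1-\delta$.

**Efficiency.** Fix $t\ge\varepsilon^{-5}$ and a level-$\ell$ block $J$ that ends by time $t$. For $j\in J$, put $\Delta_j=\sup_U|\hat e_j^J(U)-e_j(U)|$, and let
$$
Z_J=\delta^{-1}\sum_{j\in J}(\Delta_j-2\delta)_+.
$$
The fold of $J$ is first used after all tasks in $J$ have been issued, so it is independent of them. Lemma 10 gives
$$
\mathbb EZ_J\le|J|\int_2^\infty4e^{-\ell y^2}dy\le|J|e^{-4\ell}.
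$$

If $j\in\mathcal O_t\cap J$ and $\Delta_j\le8\delta$, then $s_j(X_{n+j})\in U_j^J$. Such a candidate is counted in $\alpha_J$, and is selected if $J$ is approved. At most $Z_J$ indices have $\Delta_j>8\delta$. Hence
$$
|(\mathcal O_t\setminus\mathcal R_t)\cap J|\le Z_J+\alpha_J\mathbf 1\{J\text{ is refused}\}.
$$
On $\mathcal E$, a nonempty proposal satisfies $\tilde e_j(U_j^J)\le\Delta_j-7\delta$, so $H_J\le\delta Z_J$. Refusal then implies $\alpha_J\le2^\ell\{Z_J+\delta^{-2}\log(t/\delta)\}$. Since $2^{\ell+1}e^{-4\ell}\le4^{-\ell}$,
$$
\mathbb E\big[|(\mathcal O_t\setminus\mathcal R_t)\cap J|\,\mathbf 1_{\mathcal E}\big]\le4^{-\ell}|J|+2^\ell\delta^{-2}\log(t/\delta).\tag{4}
$$

The epoch containing $t$ has length at most $t$. By binary expansion, $[t]$ has a *canonical partition* into

- completed epochs, which are blocks of level $L$;
- at most one block of each level $\ell<L$, of length at most $2^{\ell-L}t$;
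- a remainder of length at most $2^{1-L}t$.

Sum (4) over the blocks of this partition, and count the remainder and the event $\mathcal E^c$ in full. This gives
$$
\mathbb E|\mathcal O_t\setminus\mathcal R_t|\le\big(4^{-L}+2^{-L}+2^{1-L}+\delta/2\big)t+2(E_t+1)\delta^{-3}\log(t/\delta).
$$
The first term is at most $5\delta t<\varepsilon t/2$. The second, divided by $\varepsilon t$, is at most $C\varepsilon^{-4}\{(\log t)^2/t+(\log T)/\sqrt T\}$. Since $t\ge\varepsilon^{-5}$ and $T\ge\varepsilon^{-12}$, this is below $1/2$ when $\varepsilon_0$ is small. ∎

### A.3 Proof of Theorem 9

**Procedure.** Use the schedule of MWR with $\delta=q\varepsilon/100$ and $d=\infty$, and no audit set. Put $x_\ell=\delta2^{2(L-\ell)/3}$. Give each level-$\ell$ block a fold of $\lceil2\kappa x_\ell^{-2}\log(4/\delta^2)\rceil$ points. Since $\sum_{i\ge0}2^{-i/3}<5$, each epoch uses at most $C\kappa\varepsilon^{-2}\log(1/\varepsilon)$ points.

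For $t<\varepsilon^{-5}$, publish $\emptyset$. Otherwise take the canonical partition of $[t]$. If $j$ lies in a level-$\ell$ block $J$ of the partition, let $U_j$ be the largest upper set with $\hat e_j^J(U)\le x_\ell-\varepsilon$. Set $U_j=\emptyset$ if there is no such set or if $j$ lies in the remainder. Define
$$
\widetilde{\mathcal R}_t=\{j\le t:s_j(X_{n+j})\in U_j\},\qquad Q_t=q-\varepsilon+\frac{12\delta t}{|\widetilde{\mathcal R}_t|}.
$$
Using a fresh coin, publish $\widetilde{\mathcal R}_t$ with probability $\min\{1,(q-2\delta)/Q_t\}$, and publish $\emptyset$ otherwise. This probability equals one whenever $|\widetilde{\mathcal R}_t|\ge qt/8$.

**Validity.** Fix $t$. Call a task in a level-$\ell$ block of the partition *inaccurate* if $\Delta_j>x_\ell$. By Lemma 10, the number $F$ of inaccurate tasks satisfies $\mathbb EF\le\delta^2t$.

If $U_j\ne\emptyset$, then $e_j(U_j)\le2x_\ell-\varepsilon$ for an accurate task, and $e_j(U_j)\le1-\varepsilon$ for any task. The sum of the values $x_\ell$ over all tasks in the blocks is at most $\sum_\ell x_\ell2^{\ell-L}t\le5\delta t$. Hence
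$$
\sum_{j\le t}e_j(U_j)\le10\delta t+F-\varepsilon|\widetilde{\mathcal R}_t|.
$$
Markov's inequality gives $\mathbb P(F>\delta t)\le\delta$. By (2), the sum $\sum_j[\xi_j(U_j)-e_j(U_j)]$ exceeds $\delta t$ with probability at most $e^{-2\delta^2t}\le\delta$. Outside these two events, the false discovery proportion of $\widetilde{\mathcal R}_t$ is at most $Q_t$. Therefore $\mathrm{FDR}_t\le(q-2\delta)+2\delta=q$.

**Efficiency.** An oracle candidate outside $\widetilde{\mathcal R}_t$ either has an inaccurate task or lies in the remainder. These contribute at most $(\delta^2+2\delta)t$ in expectation. The coin discards in expectation at most
$$
|\widetilde{\mathcal R}_t|\Big(1-\frac{q-2\delta}{Q_t}\Big)_+\le\frac{12\delta t}{q-2\delta}\le\frac{\varepsilon t}{4}
$$
candidates. The total is at most $\varepsilon t$. ∎

## Appendix B: Lower bounds

### B.1 The construction

Fix a procedure and put $\nu=n/\kappa$. The construction has the following parameters:

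- consecutive intervals $I_1,\dots,I_r\subseteq[T]$, called *rounds*, with lengths $m_k\ge m$ and last times $t_k$;
- numbers $0<p_-<p_+<1$, with $\Gamma=\operatorname{logit}p_+-\operatorname{logit}p_-$;
- positive probabilities $f_-,f_+,f_0$ with sum one and minimum $f$;
- a tolerance $\beta\in(0,1)$, with $\sigma=\sqrt{r/(\beta m)}$.

The population size $N$ is chosen last, and $o(1)$ refers to $N\to\infty$.

**Population.** Give each *user* $i\in[N]$ an independent uniform key $K_i\in\{0,1\}^T$. Under $P$, with probability $1/\kappa$ we have $X=1$ and $Y=(i,K_i)$ for a uniform user $i$. Otherwise $X=0$ and $Y$ is a dummy value. These finite sets are embedded in $\mathcal X$ and $\mathcal Y$ in any fixed way. Every task has $s\equiv0$ and $w(x)=\mathbf 1\{x=1\}$.

Expectations below include the keys. A guarantee that holds for every $P$ also holds after this averaging.

**Tasks.** Outside the rounds the target is empty. The analyst maintains a set of *retired* users, initially empty. Each time $j$ in a round is independently given one of three types:

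- *good*, with probability $f_-$, and then $\pi_j=p_-$;
- *bad*, with probability $f_+$, and then $\pi_j=p_+$;
- *probe*, with probability $f_0$, and then $\operatorname{logit}\pi_j$ is uniform on $[\operatorname{logit}p_-,\operatorname{logit}p_+]$.

The analyst draws independent bits $h_{ji}\sim\mathrm{Bernoulli}(\pi_j)$ for unretired users and sets $h_{ji}=1$ for retired users. With $c_{ji}=K_{ij}\oplus h_{ji}$, the target is
$$
Y\in\{(i,z)\in[N]\times\{0,1\}^T:\ z_j=c_{ji}\}.
$$
User $i$ is null for this task exactly when $h_{ji}=1$. Neither party uses the test responses. So, given all other variables, the candidates are independently null with probabilities $\rho_j=N^{-1}\sum_ih_{ji}$, where $\rho_j=1$ outside the rounds.

**Retirement.** At the end of round $k$, put $a_j=\mathbf 1\{j\in\mathcal R_{t_k}\}$ for $j\in I_k$, and
$$
D_k=\frac1{m_k}\sum_{j\in I_k}a_j\Big(\frac{\mathbf 1\{j\text{ good}\}}{f_-}-\frac{\mathbf 1\{j\text{ bad}\}}{f_+}\Big).
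$$
This measures how well the procedure separates good tasks from bad ones. Let $\varphi_{ji}=\mathbf 1\{j\text{ probe}\}(\pi_j-h_{ji})$. For an unretired user, set
$$
x_{ik}=\frac{\operatorname{sgn}(D_k)}{m_k}\sum_{j\in I_k}a_j\varphi_{ji},
$$
and for a retired user set $x_{ik}=0$. The analyst now retires every user with $S_{ik}:=x_{i1}+\dots+x_{ik}>\sigma$.

**Lemma 11.** *The event $\Omega$ that $|\rho_j-\pi_j|\le\beta$ for all $j$ in the rounds has probability $1-o(1)$. Moreover,*
$$
\frac1r\sum_{k=1}^r\mathbb E|D_k|\le\frac1f\left[\Gamma\left(\sqrt{\frac\nu r}+\sqrt{\frac\nu m}+\frac{2\nu}{\sqrt{\beta mr}}\right)+\frac2{\sqrt m}\right].\tag{5}
$$

*Proof.* Let $\mathcal C$ be the set of users in the calibration set, so $\mathbb E|\mathcal C|\le\nu$. Let $\mathcal C_k$ consist of its members who are unretired when round $k$ begins. Let $\mathcal F_{k-1}$ be generated by the calibration set, the procedure's randomness, and the types and variables $\pi,h,c$ of earlier rounds.

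Given $\mathcal F_{k-1}$, the key bits $K_{ij}$ with $i\notin\mathcal C$ and $j\in I_k$ are unused fair bits. The corresponding $c_{ji}$ are therefore independent of all types and all variables $\pi,h$ of the round. Thus
$$
(a_j)_{j\in I_k}\text{ is determined by }\mathcal F_{k-1},\ (h_{ji})_{j\in I_k,\,i\in\mathcal C_k},\text{ and independent noise.}\tag{6}
$$

*Step 1: few users are retired.* Condition on $\mathcal F_{k-1}$ and on the types, the $\pi_j$ and the $a_j$ of round $k$. By (6), the variables $x_{ik}$ with $i\notin\mathcal C$ are independent and centered. They are bounded by one and have variance at most $1/(4m)$.

The increment of $N^{-1}\sum_{i\notin\mathcal C}S_{ik}^2$ in round $k$ thus has conditional mean at most $1/(4m)$ and conditional variance at most $(2r+1)^2/N$. Hence $N^{-1}\sum_{i\notin\mathcal C}S_{ir}^2\le r/(2m)$ with probability $1-o(1)$. Every retired user has $S_{ir}>\sigma$, so on this event the retired fraction is at most $\beta/2+n/N$.

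Also, $N^{-1}\sum_{i\text{ unretired}}(h_{ji}-\pi_j)$ is centered with variance at most $1/N$ for each $j$. This proves the claim about $\Omega$.

*Step 2: separation raises the scores of calibration users.* Let $\mathsf Q_p$ be the product Bernoulli$(p)$ law on $\{0,1\}^{\mathcal C_k}$. The derivative of $\mathsf Q_p(h)$ with respect to $\operatorname{logit}p$ is $\sum_i(h_i-p)\mathsf Q_p(h)$. Therefore
$$
\mathsf Q_{p_-}(h)-\mathsf Q_{p_+}(h)=\int_{p_-}^{p_+}\sum_{i\in\mathcal C_k}(p-h_i)\,\mathsf Q_p(h)\,d(\operatorname{logit}p).\tag{7}
$$
Equivalently, the variable
$$
\zeta_j=\frac{\mathbf 1\{j\text{ good}\}}{f_-}-\frac{\mathbf 1\{j\text{ bad}\}}{f_+}-\frac\Gamma{f_0}\sum_{i\in\mathcal C_k}\varphi_{ji}
$$
has mean zero given $\mathcal F_{k-1}$ and $(h_{ji})_{i\in\mathcal C_k}$. Its three terms have disjoint supports, so $\mathbb E\zeta_j^2\le(2+\Gamma^2\nu/4)/f$.

Given all the information in (6), the $a_j$ are fixed and the $\zeta_j$ are independent and centered. Hence
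$$
\mathbb E\Big|\frac1{m_k}\sum_{j\in I_k}a_j\zeta_j\Big|\le\sqrt{\frac{2+\Gamma^2\nu/4}{fm}}\le\frac{2+\Gamma\sqrt\nu}{f\sqrt m}.
$$
By the definitions,
$$
|D_k|=\frac\Gamma{f_0}\sum_{i\in\mathcal C}x_{ik}+\frac{\operatorname{sgn}(D_k)}{m_k}\sum_{j\in I_k}a_j\zeta_j.
$$
Summing over the rounds gives
$$
\sum_k\mathbb E|D_k|\le\frac\Gamma{f_0}\mathbb E\sum_{i\in\mathcal C}S_{ir}+\frac{r(2+\Gamma\sqrt\nu)}{f\sqrt m}.\tag{8}
$$

*Step 3: retirement caps these scores.* A score stops changing once it exceeds $\sigma$, so $S_{ir}\le\sigma+\max_k|x_{ik}|$. By Cauchy–Schwarz,
$$
\sum_{i\in\mathcal C}S_{ir}\le\sigma|\mathcal C|+\Big(|\mathcal C|\sum_k\sum_{i\in\mathcal C}x_{ik}^2\Big)^{1/2}.\tag{9}
$$

Condition on $\mathcal F_{k-1}$ and on the types and the $\pi_j$ of round $k$. For a fixed $a\in\{0,1\}^{I_k}$, the sums $W_i(a)=\sum_ja_j\varphi_{ji}$, $i\in\mathcal C_k$, are independent. They satisfy $\mathbb Ee^{\lambda W_i(a)}\le e^{\lambda^2m_k/8}$. Averaging over $\lambda\sim\mathcal N(0,2/m_k)$ gives $\mathbb Ee^{W_i(a)^2/m_k}\le\sqrt2$. By Jensen's inequality,
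$$
\mathbb E\max_a\sum_{i\in\mathcal C_k}\frac{W_i(a)^2}{m_k}\le\log\big(2^{m_k}2^{|\mathcal C|/2}\big)\le m_k+|\mathcal C|.
$$
Thus $\mathbb E[\sum_{i\in\mathcal C}x_{ik}^2\mid\mathcal C]\le1+|\mathcal C|/m$.

Take expectations in (9), first given $\mathcal C$, and use $\sqrt{r/m}\le\sigma$. We obtain
$$
\mathbb E\sum_{i\in\mathcal C}S_{ir}\le\mathbb E\Big[2\sigma|\mathcal C|+\sqrt{r|\mathcal C|}\Big]\le2\sigma\nu+\sqrt{r\nu}.
$$
Substituting into (8) proves (5). ∎

From now on, $G_t$ and $B_t$ denote the numbers of good and bad indices in $\mathcal R_t$.

### B.2 Proof of Theorem 6

Take $f_-=f_+=f_0=1/3$, $p_-=q-2\varepsilon$, $p_+=q+300\varepsilon$ and $\beta=\varepsilon$. Then $\Gamma\le C\varepsilon$. Set
$$
M=\lfloor1/(24\varepsilon)\rfloor\ \text{ for an ARC procedure},\qquad M=1\ \text{ for a reversible one}.
$$
Let $\tau_0=M\lceil\sqrt T/M\rceil$ and $\tau_b=2^b\tau_0$. Let $b^*=\lfloor\log_2(T/\tau_0)\rfloor$, which is at least $\frac14\log_2T$. For $1\le b\le b^*$, cut $(\tau_{b-1},\tau_b]$ into $M$ equal rounds.

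Then $r=Mb^*$ and $m_k\ge12\varepsilon t_k$, and we may take $m=\varepsilon\sqrt T$. Since $\log_2T\le12T^{1/12}$ and $T\ge\varepsilon^{-12}$,
$$
r\le T^{1/12}/\varepsilon\le\varepsilon^3m.\tag{10}
$$

**Most good tasks are selected.** On $\Omega$, a good task has $e_j(\mathbb R)=\rho_j-q\le-\varepsilon$, so the oracle selects it. Efficiency at time $t_k$ gives
$$
\frac3{m_k}\mathbb E\sum_{j\in I_k}a_j\mathbf 1\{j\text{ good}\}\ge1-\frac{3\varepsilon t_k}{m_k}-o(1)\ge\frac34-o(1).\tag{11}
$$

**Few bad tasks are selected.** Let $t=\tau_b$ with $b\ge1$. By Chebyshev's inequality, $(t/2,t]$ contains at least $t/8$ good tasks except with probability at most $64/t\le\varepsilon$. Efficiency and Markov's inequality then give $\mathbb P(\mathcal R_t=\emptyset)\le9\varepsilon+o(1)$.

On $\Omega$, every task has $\rho_j\ge q-3\varepsilon$, and a bad task has $\rho_j\ge(q-3\varepsilon)+300\varepsilon$. Averaging over the test responses and using $|\mathcal R_t|\le t$,
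$$
q\ge\mathrm{FDR}_t=\mathbb E\frac{\sum_{j\in\mathcal R_t}\rho_j}{|\mathcal R_t|}\ge(q-3\varepsilon)(1-9\varepsilon)+300\varepsilon\frac{\mathbb EB_t}t-o(1).
$$
Hence $\mathbb EB_t/t\le1/25+o(1)$.

Every $j\in(t/2,t]$ with $a_j=1$ belongs to $\mathcal R_t$. When $M=1$ this is the definition of $a_j$. Otherwise it follows from the ARC property, which is used nowhere else in this proof. Averaging over the $M$ rounds in $(t/2,t]$,
$$
\frac1M\sum_k\frac3{m_k}\mathbb E\sum_{j\in I_k}a_j\mathbf 1\{j\text{ bad}\}\le\frac{6\,\mathbb EB_t}t\le\frac6{25}+o(1).\tag{12}
$$

**Conclusion.** By (11) and (12), $r^{-1}\sum_k\mathbb ED_k\ge1/2$ for large $N$. Suppose that $\nu\le c_0r/\varepsilon^2$ with $c_0\le1$. By (10), the right side of (5) is at most
$$
C\Big(\sqrt{c_0}+\sqrt{c_0r/m}+c_0\sqrt{r/(\varepsilon^3m)}\Big)+\frac6{\sqrt m}\le3C\sqrt{c_0}+6\varepsilon^{5/2}.
$$
This is below $1/2$ when $c_0$ and $\varepsilon_0$ are small, a contradiction. Therefore $n>c_0\kappa Mb^*/\varepsilon^2$, which gives both claims. ∎

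### B.3 Proof of Theorem 7

Let $u>0$ be small, with $2u^2\le q/2$. Take
$$
f_-=u,\quad f_0=u^2,\quad f_+=1-u-u^2,\quad p_-=u^2,\quad p_+=1-u^2,\quad\beta=u^2.
$$
By Lemma 11, there is an integer $K\ge2u^{-3}$, depending only on $u$, such that
$$
r\ge K\nu\ \text{ and }\ m\ge K\max\{\nu,1\}\quad\Longrightarrow\quad\frac1r\sum_k\mathbb E|D_k|\le\frac u2.\tag{13}
$$
Below, $c_\eta$ is small and $T_\eta$ is large in terms of $u$. Once the rounds are chosen, fix $N$ so that $\mathbb P(\Omega^c)\le u^2$.

We first find a deterministic $t\in[\sqrt T,T]$ such that $[t]$ is a union of rounds and
$$
\mathbb E\big|G_t/f_--B_t/f_+\big|\le ut.\tag{14}
$$

**Case (a).** Put $t_0=0$ and $t_k=K^{k-1}\lceil\sqrt T\rceil$. Use all rounds $(t_{k-1},t_k]$ contained in $[T]$. Then $r\ge\log T/(3\log K)$ and we may take $m=\sqrt T$, so (13) applies.

Choose $k$ with $\mathbb E|D_k|\le u/2$, and set $t=t_k$. Round $k$ contributes at most $ut/2$ to the left side of (14). Earlier indices contribute at most $t_{k-1}/u^2\le ut/2$.

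**Case (b).** If $T/d<2K$, then $\nu\le2Kc_\eta\le c_\eta\log T$, and case (a) applies. Otherwise use $r=\lfloor T/m\rfloor$ rounds of length $m=K\max\{\lceil\sqrt T\rceil,d\}$, starting at time one. Then $r\ge\min\{\sqrt T,T/d\}/(4K)$, so (13) applies.

Set $t=rm\ge T/2$. By the ARC property and the deadline, $a_j=\mathbf 1\{j\in\mathcal R_t\}$ except possibly for the last $d$ indices of each round. So the left side of (14) is at most $ut/2+rd/u^2\le ut$.

**From (14) to power.** Let $\mathcal W\subseteq[t]$ consist of the probes, the good indices that are null, and the bad indices that are non-null. Then $\mathbb E|\mathcal W|\le4u^2t$. Let $\mathcal D$ be the event that $\Omega$ holds and
$$
|\mathcal W|\le u^{3/2}t,\qquad\big|\#\{\text{good }j\le t\}-ut\big|\le u^{3/2}t,\qquad\big|G_t/f_--B_t/f_+\big|\le\sqrt u\,t.
$$
The inequalities of Markov and Chebyshev give $\mathbb P(\mathcal D^c)=O(\sqrt u)$. All implied constants here are absolute.

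Work on $\mathcal D$, and put $y=G_t/(ut)\le1+\sqrt u$. The set $\mathcal H_t^1$ differs from the set of good indices only within $\mathcal W$. Hence
$$
|\mathcal H_t^1|=ut\,(1+O(\sqrt u)),\qquad\mathrm{TPP}_t=y+O(\sqrt u).
$$
Every good task has $\rho_j\le2u^2\le q-\varepsilon$, so the oracle selects it. The oracle's true positive proportion $\mathrm{TPP}^*_t$ is therefore $1-O(\sqrt u)$.

If $y<u^{1/4}$, then $\mathrm{TPP}_t=O(u^{1/4})$. Otherwise,
$$
|\mathcal R_t|\ge B_t\ge f_+(y-\sqrt u)t\ge u^{1/4}t/2.
$$
At most $2ut$ selections are true, so in this case $\mathrm{FDP}_t\ge1-4u^{3/4}$. Combining the two cases and adding the contribution of $\mathcal D^c$,
$$
\mathbb E(\mathrm{TPP}_t-\mathrm{FDP}_t)_++\mathbb E(1-\mathrm{TPP}^*_t)=O(u^{1/4}).\tag{15}
$$
Choose $u$ so that the left side is at most $\eta$. The same bound then holds conditionally on some value of the keys. This value fixes $P$ and the analyst, and proves the first claim.

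For the last claim, suppose that the procedure in (b) is valid. Then (15) gives $\mathbb E\,\mathrm{TPP}_t\le q+O(u^{1/4})$. On $\mathcal D$,
$$
|\mathcal O_t\setminus\mathcal R_t|\ge\#\{\text{good }j\le t\}-G_t\ge ut\big(1-\mathrm{TPP}_t-O(\sqrt u)\big).
$$
For $u$ small in terms of $q$, it follows that $\mathbb E|\mathcal O_t\setminus\mathcal R_t|\ge u(1-q)t/2$. Since $t\ge\sqrt T\ge\varepsilon^{-5}$, this contradicts $\varepsilon$-efficiency once $\varepsilon_0<u(1-q)/2$ and $\varepsilon_0^{-12}\ge T_\eta$. ∎
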